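# Exactly equivariant graphs on the sphere: how sparse can they be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutions on a sampled sphere are cheap, but the graphs in use commute with rotations only approximately. We ask how sparse a graph can be if its Laplacian commutes exactly with all rotations on signals of bandwidth $\ell$, when the sampling, the edges and the nonnegative weights are all free. The answer has two parts. First, the least average number of neighbors is $\Theta(\ell)$, although each vertex must satisfy $\Theta(\ell^2)$ equations. This is achieved on polynomially many vertices by a finite, self-adjoint version of the Funk transform. Second, a single vertex with fewer than $\lfloor\ell/2\rfloor^2$ neighbors forces the sampling to have $\Omega(\ell^4/\log^2\ell)$ points. It follows that the least number of edges is $\Theta(\ell^4)$, which a dense graph attains, and that the two optima cannot be reached together.

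## 1 Introduction

Spherical CNNs owe their weight sharing to convolutions that commute with rotations. Cohen et al. (2018) and Esteves et al. (2018) compute such convolutions with harmonic transforms. Khasanova & Frossard (2017) and DeepSphere (Defferrard et al., 2020) use polynomials of a sparse graph Laplacian instead. Defferrard et al. (2020) define an equivariance error for this Laplacian, prove an asymptotic equivariance result for Gaussian weights, and observe that the error falls as neighbors are added.

On the circle, the cycle on equally spaced points has two neighbors per vertex and no error at all (see Defferrard et al., 2019). What is the counterpart of the cycle on the sphere? That is, what is the sparsest graph with zero error, if its vertices can be placed anywhere and any pairs can be joined?

Convergence theorems for graph Laplacians (Belkin & Niyogi, 2005; Burago et al., 2013) concern approximation and do not answer this. Neither does the numerical optimization of spherical lattices toward $SO(3)$ symmetry (Völler et al., 2026). The closest work we know is that of Babecki et al. (2023), who remove edges from a given graph while preserving its first $K$ eigenpairs exactly. Their count of equations suggests that a generic graph needs on the order of $K$ neighbors per vertex. Here there are $(\ell+1)^2$ spherical harmonics to preserve, so the count predicts order $\ell^2$.

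We prove that this prediction holds for every sampling, generic or not, with up to nearly $\ell^4$ points. We also prove that it fails for larger samplings of polynomial size, where the true order is $\ell$.

## 2 Method

Throughout, $\ell\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

**Sampling.** Let $\mathcal V\subset\mathbb S^2$ have $n$ points and let $T_{\mathcal V}f=(f(x))_{x\in\mathcal V}$. Write $\mathcal H_j$ for the spherical harmonics of degree $j$ and $P_j$ for the Legendre polynomials. The signals of bandwidth $\ell$ form the space $\Pi_\ell=\mathcal H_0\oplus\dots\oplus\mathcal H_\ell$, of dimension $(\ell+1)^2$. They are the restrictions of polynomials of degree at most $\ell$.

**Graph.** The weights satisfy $w_{xy}=w_{yx}\ge0$ and $w_{xx}=0$. Edges are the pairs of positive weight. With $\mathbf A=(w_{xy})$, $d_x=\sum_yw_{xy}$ and $\mathbf D=\operatorname{diag}(d_x)$, the Laplacian is
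$$\mathbf L=\mathbf M^{-1}(\mathbf D-\mathbf A),$$
where $\mathbf M=\operatorname{diag}(m_x)$ holds positive vertex masses. Taking $\mathbf M=\mathbf I$ gives the combinatorial Laplacian of DeepSphere, and $\mathbf M=\mathbf D$ gives the random-walk Laplacian. Our lower bounds hold for every $\mathbf M$.

**Convolution.** A filter is a polynomial in $\mathbf L$. A sparse product with $\mathbf L$ takes time proportional to the number of edges, $kn/2$, where $k$ is the average number of neighbors.

**Balance.** Let $\phi_x(y)$ be the azimuth of $y$ around the axis $x$. We call a graph *$p$-balanced* if it has at least one edge, all its edges have the same length $\rho\in(0,\pi)$, and
$$\sum_y w_{xy}\,e^{im\phi_x(y)}=0\qquad\text{for all }x\in\mathcal V,\ 1\le m\le p.\tag{1}$$
The neighbors of each vertex then form a quadrature rule of degree $p$ on a circle around it. Both the construction and the main lower bound go through balanced graphs.

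## 3 Sparsity and exact equivariance

### 3.1 Problem formulation

Let $R(g)f(x)=f(g^{-1}x)$. Suppose that $T_{\mathcal V}$ is injective on $\Pi_\ell$, and let $T_{\mathcal V}^{-1}:\mathbb R^n\to\Pi_\ell$ be any linear left inverse. Following Defferrard et al. (2020), set $\mathbf R_{\mathcal V}(g)=T_{\mathcal V}R(g)T_{\mathcal V}^{-1}$. We call a connected graph on such a sampling *$\ell$-equivariant* if
$$\mathbf R_{\mathcal V}(g)\mathbf L\mathbf f=\mathbf L\mathbf R_{\mathcal V}(g)\mathbf f\qquad\text{for all }\mathbf f\in T_{\mathcal V}\Pi_\ell,\ g\in SO(3).$$
Connectedness excludes trivial cases such as the empty graph and a matching of antipodal points.

Taking $g$ to be the identity shows that $\mathbf L$ preserves $T_{\mathcal V}\Pi_\ell$. By Schur's lemma, the condition is therefore equivalent to the existence of numbers $\lambda_j$ with
$$\mathbf L\,T_{\mathcal V}f=\lambda_j\,T_{\mathcal V}f\qquad\text{for all }f\in\mathcal H_j,\ j\le\ell.\tag{2}$$
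These need not be the smallest eigenvalues of $\mathbf L$.

### 3.2 Finding the graph with the fewest neighbors

**Theorem 3.1.** *In an $\ell$-equivariant graph, every vertex has at least $\ell+1$ neighbors. For every $\ell\ge2$, there is an $\ell$-equivariant graph with $\mathbf M=\mathbf D$,*
$$k\le4\ell+9,\qquad n\le\ell^{C}.$$

In this graph, every edge joins two orthogonal points. On $\Pi_\ell$, the matrix $\mathbf D^{-1}\mathbf A$ reproduces the Funk transform, which averages a signal over the great circle $x^\perp$. Thus $\lambda_j=1-P_j(0)$. Up to a common factor, the masses $d_x$ are exact quadrature weights on the sphere, so they play the role of pixel areas.

Placing the neighbors on a circle reduces the $\Theta(\ell^2)$ equations at a vertex to the $O(\ell)$ equations (1). The difficulty is to close up the graph. Each neighbor needs its own circle of neighbors, each weight must serve both ends of its edge, and the vertex set must be finite. Symmetry alone cannot do this for large $\ell$, since every finite subgroup of $SO(3)$ fixes a nonconstant harmonic of degree at most $6$.

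We use the directions of integer vectors, which have many orthogonal pairs. The use of rich point-line incidences to repeat the distance $\pi/2$ goes back to Erdős et al. (1989). Smooth weights on these pairs satisfy (1) up to a very small error. Appendix A passes to an exact nonnegative solution by showing that any dual obstruction is close to a polynomial one, which rotation invariance rules out.

### 3.3 Analysis of the cost

**Few neighbors require many vertices.** The sampling of Theorem 3.1 is much larger than $\dim\Pi_\ell$. This cannot be avoided.

**Theorem 3.2.** *If some vertex of an $\ell$-equivariant graph has fewer than $\lfloor\ell/2\rfloor^2$ neighbors, then*
$$n\ge c\,\frac{\ell^4}{\log^2\ell}.$$

The proof (Appendix B) first extracts a $p$-balanced subgraph with $p>\ell/2$. At that point, the $O(n^{4/3})$ bound on repeated distances on the sphere (Clarkson et al., 1990) would give $n\ge c\ell^3$. We gain almost another factor of $\ell$ from the symmetry of the weights. Quadratures of degree $p$ on the circles force the vertices to form an approximate quadrature of degree about $p^2/\log p$ on the whole sphere.

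**The number of edges.** Theorem 3.2 also determines the optimal cost (Appendix C).

**Theorem 3.3.** *Every $\ell$-equivariant graph has at least $c\ell^4$ edges. There is one with $\mathbf M=\mathbf I$ and $n\le C\ell^2$, and hence with at most $C\ell^4$ edges.*

For large $\ell$, the three theorems give the following picture.

| Vertex budget $n$ | Least $k$ with at most $n$ vertices |
|---|---|
| $n<(\ell+1)^2$ | no $\ell$-equivariant graph |
| $C\ell^2\le n<c\ell^4/\log^2\ell$ | $\Theta(\ell^2)$ |
| $n\ge\ell^{C}$ | $\Theta(\ell)$ |

Samplings such as HEALPix are normally used with $n=\Theta(\ell^2)$. At high resolution, exact equivariance then requires every pixel to be joined to a constant fraction of all pixels. Moving the pixels or redesigning the graph does not help. At the other end, a graph with $k=O(\ell)$ has $\Omega(\ell^5/\log^2\ell)$ edges.

These bounds are specific to graph Laplacians. A general signed matrix can apply the Laplace–Beltrami operator exactly on an equiangular grid with $O(\ell)$ entries per row, by spectral differentiation along meridians and parallels.

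## 4 Conclusion

Over all samplings and all graphs, exact equivariance at bandwidth $\ell$ takes $\Theta(\ell)$ neighbors on average or $\Theta(\ell^4)$ edges, depending on which is minimized. The edge bound exceeds the $O(\ell^3)$ cost of a harmonic transform. A graph Laplacian that is cheaper to apply edge by edge must therefore have a nonzero equivariance error.

Several questions remain. We locate the passage from $\ell^2$ to $\ell$ neighbors only between $\ell^4/\log^2\ell$ and $\ell^C$ vertices. The sparse graph controls the average rather than the maximum number of neighbors, uses $\mathbf M=\mathbf D$, and gives all odd degrees the same eigenvalue. We do not know whether $k=O(\ell)$ is possible with $\mathbf M=\mathbf I$, or with short edges.

# Supplementary Material

## A Proof of Theorem 3.1

**Preliminaries.** In an $\ell$-equivariant graph, put $\nu_x(f)=\sum_yw_{xy}f(y)$. For $f=\sum_{j\le\ell}f_j$ with $f_j\in\mathcal H_j$, equation (2) gives
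$$\nu_x(f)=d_xf(x)-m_x\sum_j\lambda_jf_j(x).$$
This has two consequences.

1. On $\Pi_\ell$, the functional $\nu_x$ is invariant under rotations about $x$.
2. If $Q$ is a polynomial of degree at most $\ell$ with $Q(1)=0$, then $m_x^{-1}\sum_yw_{xy}Q(x\cdot y)$ does not depend on $x$.

The graph is connected and $n\ge9$, so some edge is not antipodal. Property 2 with $Q(z)=1-z^2$ then shows that every vertex $x$ has a neighbor other than $-x$.

**The lower bound.** Let $\zeta(y)=(e+ie')\cdot y$, where $e,e'$ is an orthonormal basis of $x^\perp$. By property 1, $\nu_x(\zeta^m)=0$ for $1\le m\le\ell$. Suppose that $x$ has at most $\ell$ neighbors, and let $f=\prod_y(1-\zeta/\zeta(y))$, the product being over the neighbors $y\ne-x$. Expanding the product gives $\nu_x(f)=d_x$. Evaluating it at the neighbors gives $\nu_x(f)=w_{x,-x}<d_x$, a contradiction.

**Reduction to balanced graphs.** The upper bound rests on the following statement.

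**Proposition 1.** *For every even $p\ge4$, there is a $p$-balanced graph with $\rho=\pi/2$ and at most $p^C$ vertices.*

Assume it for now, and take $p\in\{\ell+1,\ell+2\}$ even. Among the nonzero nonnegative solutions of (1) on the edges of this graph, choose one with minimal support, and discard isolated vertices. The result is connected, since each component solves (1).

It also has at most $2pn+1$ edges, by Carathéodory's argument. Otherwise the $2pn$ real equations (1) would have a second, linearly independent solution on the same edges. Adding a suitable multiple of it would remove an edge and keep the weights nonnegative. Hence $k\le4p+1\le4\ell+9$.

For $j\le p$, a harmonic $f\in\mathcal H_j$ restricts to the great circle $x^\perp$ as a trigonometric polynomial of degree at most $p$, with mean $P_j(0)f(x)$. So (1) gives $\mathbf D^{-1}\mathbf AT_{\mathcal V}f=P_j(0)T_{\mathcal V}f$, which implies (2).

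It remains to check that $T_{\mathcal V}$ is injective on $\Pi_\ell$. Normalize $\sum_xd_x=1$. The matrix $\mathbf D^{-1}\mathbf A$ is self-adjoint for the weights $d_x$, and $P_p(0)\ne P_j(0)$ for $j<p$. Thus $\sum_xd_xf(x)g(x)=0$ for $f\in\mathcal H_p$ and $g\in\Pi_{p-1}$.

The span of these products is rotation invariant. It contains $\mathcal H_1,\dots,\mathcal H_{2p-1}$, because $P_pP_j$ has nonzero Legendre coefficients in degrees $p\pm j$. The weights $d_x$ therefore integrate $\Pi_{2p-1}$ exactly. Applying this to $f^2$ shows that no nonzero $f\in\Pi_{p-1}$ vanishes on $\mathcal V$. This proves the theorem from Proposition 1.

**Building the proof of Proposition 1.** Set $r=p^{C_0}$ and $q=r^3$. The absolute integer $C_0$ is chosen last, and the constants $C$ do not depend on it. In particular, $r$ exceeds each of the quantities $p^C$ met below. We write
$$X\lessapprox Y\quad\text{for}\quad|X|\le C^r q^{p^C}\,Y.$$
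For a polynomial, this notation refers to its coefficients. We aim to reach $1\lessapprox r^{-r}$, which is false when $C_0$ is large.

A *form* is a real homogeneous polynomial of degree $p$ on a plane through the origin. Its norm is its maximum modulus on the unit circle of that plane, and it is *centered* if its mean on that circle is zero. To center a form, subtract its mean times $|\cdot|^p$. This is a projection of norm at most $2$.

Lagrange interpolation gives two facts.

- **(I1)** Consider a polynomial in at most eight variables, of degree less than $s\le p^C$ in each. If its values are $\lessapprox1$ on a cube with $s$ consecutive integers per side, within $q^C$ of the origin, then its coefficients are $\lessapprox1$.
- **(I2)** If a form is $\lessapprox1$ at $p+1$ pairwise nonparallel integer vectors of length at most $q^C$, then its norm is $\lessapprox1$.

We also need to compare lattice sums with integrals.

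**Proposition 2.** *Let $d\le8$, and let $g=\theta_+^r\,\tilde\theta_+^r\,G$ be supported in $B=[-2,2]^d$. Here $\theta,\tilde\theta$ are polynomials of degree at most $8$ bounded by $C$ on $B$, and $G$ is a polynomial of degree at most $r$. Let $\Lambda$ be a translate of $\prod_i\delta_i\mathbb Z$, with $q^{-2}\le\delta_i\le2/q$. If $\int g=0$, then*
$$\sum_\Lambda g\lessapprox r^{-r}\max_B|G|.$$

*Proof.* The derivatives of $g$ of order $r-1$ are Lipschitz. Almost everywhere, $\partial_i^rg$ is either zero or the same derivative of the polynomial $\theta^r\tilde\theta^rG$, whose degree is at most $17r$. Markov's inequality gives $|\partial_i^rg|\le(Cr^2)^r\max_B|G|$, and hence
$$|\hat g(\xi)|\le(Cr^2/\|\xi\|_\infty)^r\max_B|G|.$$
The frequency of the dual lattice indexed by $h\in\mathbb Z^d$ has $\|\xi\|_\infty\ge q\|h\|_\infty/2$. Poisson summation and $q=r^3$ finish the proof. ∎

**An approximate solution.** For a real $3\times2$ matrix $U=(u,u')$, write $v=u\times u'$. Define
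$$\psi(U)=|v|^p\big(1-4\|q^{-4}U^\top U-I\|_F^2\big)_+^r,\qquad \chi(y)=|y|^{2p}\big(1-4(q^{-6}|y|^2-1)^2\big)_+^r.$$
A *basis* is an integer matrix $U$ with $\psi(U)>0$, and a *point* is a vector $y\in\mathbb Z^3$ with $\chi(y)>0$. A *flag* is a pair $(U,a)$ such that $U$ is a basis, $a\in\mathbb Z^2$, and $y=Ua$ is a point. Its weight is $\omega=\psi(U)\chi(y)$. Every flag satisfies $y\perp v$, $v\neq0$ and $0<|a|\le2q$. There are at most $q^C$ bases, points and flags.

Call a basis *central* if $\psi(U)\ge2^{-r}$. This holds whenever the columns of $U/q^2$ are close enough to orthonormal. Put
$$Y_\delta=\{y\in\mathbb Z^3:\ \big||y|/q^3-1\big|\le\delta\}.$$
Then $\chi\ge2^{-r}$ on $Y_{0.15}$, and $\psi,\chi\lessapprox1$ everywhere.

Every point belongs to flags with central bases in nearly all directions. Given a point $y$ and a unit vector $e\perp y$, round $|y|/q^2$ to an integer $b$. Round $(y-q^2e)/b$ to an integer vector $u'$, and set $u=y-bu'$. Then
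$$U\,(1,b)^\top=y,\qquad U/q^2=(e,\ y/|y|)+O(1/q).\tag{3}$$

For a basis $U$ and a centered form $\Psi$ on $v^\perp$, and for a point $y$ and a centered form $\Phi$ on $y^\perp$, we claim that
$$\sum_a\chi(Ua)\Psi(Ua)\lessapprox r^{-r}\|\Psi\|,\qquad \sum_{(U,a):\,Ua=y}\psi(U)\Phi(v)\lessapprox r^{-r}\|\Phi\|.\tag{4}$$

For the first sum, apply Proposition 2 in the variable $a/q$. The integral vanishes because $\chi$ is radial.

For the second, fix an $a$ that occurs in a flag with $Ua=y$, and let $a^\perp$ be its quarter turn. The real solutions of $Ua=y$ are
$$U=\frac{y\,a^\top}{|a|^2}+q^2\,\frac{z\,(a^\perp)^\top}{|a|},\qquad z\in\mathbb R^3.$$
The integer solutions correspond to $z$ in a translate of $\delta\mathbb Z^3$, where $\delta=|a|/(q^2\gcd(a_1,a_2))$. Rotating $z$ about $y$ preserves $\psi$ and rotates $v$ in $y^\perp$, so the integral in $z$ vanishes. Apply Proposition 2 and sum over $a$.

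**The dual problem.** Assign a centered form $\Phi_y$ on $y^\perp$ to each point, and a centered form $\Psi_U$ on $v^\perp$ to each basis. On flags, set
$$F(U,a)=\Phi_y(v)+\Psi_U(y).$$
By Gordan's theorem of the alternative, one of the following holds:

- there are weights $\omega'\ge0$ on the flags, not all zero, with $\sum\omega'F=0$ for every assignment;
- some assignment has $F>0$ on every flag.

In the first case, let each flag add the weight $\omega'|y|^p|v|^p$ to each of the four edges $\{\pm y/|y|,\pm v/|v|\}$. On a unit circle, the centered forms are spanned by $\cos m\phi$ and $\sin m\phi$ for $m=2,4,\dots,p$. So (1) holds for even $m$, and it holds for odd $m$ by antipodal symmetry. The graph has at most $q^C$ vertices, as Proposition 1 requires.

It remains to exclude the second case. Normalize the assignment so that $\sum\omega F=1$. Then
$$0<\omega F\le1\quad\text{on every flag}.\tag{5}$$

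**Step 1: $\Phi_y$ is nearly polynomial in $y$.** We use the classical differencing method for Fréchet-type functional equations. A related local-to-global statement for incidence codes over finite fields appears in Dinur et al. (2023).

Let $\tilde\Phi_y(z)=\Phi_y(y\times z)$, a homogeneous polynomial of degree $p$ in $z\in\mathbb R^3$. It determines $\Phi_y$ through
$$\Phi_y(v)=|y|^{-2p}\,\tilde\Phi_y(v\times y).$$

Fix $y_0\in Y_{0.1}$, and choose $b$ and $u_0'$ as in (3). For integer pairs $(y,u')$ within $p^C$ of $(y_0,u_0')$, the basis $U=(y-bu',u')$ is central. For integers $0\le t\le p^C$, the point $y+tu'$ lies in $Y_{0.15}$ and satisfies $(y+tu')\times u'=v$. So (5) gives
$$\tilde\Phi_{y+tu'}(u')+\Psi_U(y+tu')\lessapprox1.$$
The second term is a polynomial of degree at most $p$ in $t$. Let $\mathcal T$ be a set of $p+1$ positive integers below $p^C$. Interpolating from $\mathcal T$ to $t=0$ eliminates that term and leaves
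$$\tilde\Phi_y(u')-\sum_{t\in\mathcal T}\gamma_t\,\tilde\Phi_{y+tu'}(u')\lessapprox1,\tag{6}$$
where the coefficients $\gamma_t\lessapprox1$ depend only on $\mathcal T$.

Fix a coordinate vector $e_i$. Let $\tau$ be the shift $y\mapsto y+e_i$, and let $\sigma_t$ be the shift $(y,u')\mapsto(y+te_i,u'-e_i)$. Since $\sigma_t$ fixes $y+tu'$, the operator $(1-\sigma_t)^{p+1}$ annihilates the term of index $t$ in (6). The shifts commute, so
$$\Big(\prod_{t\in\mathcal T}(1-\sigma_t)^{p+1}\tilde\Phi\Big)(y_0,u')\lessapprox1\qquad\text{for }u'\in u_0'+\{0,\dots,p\}^3.$$
The left side is a polynomial of degree at most $p$ in $u'$. By (I1), its coefficients are $\lessapprox1$. Shifting $u'$ does not affect the homogeneous part of degree $p$. Extracting that part gives
$$\prod_{t\in\mathcal T}(1-\tau^t)^{p+1}\,\tilde\Phi\lessapprox1\qquad\text{on }Y_{0.1}.\tag{7}$$

Split the first $2p+2$ primes into two sets $\mathcal T_1,\mathcal T_2$ of equal size, and put $N=(p+1)^2$. The corresponding operators in (7) are $(1-\tau)^Nh_1(\tau)$ and $(1-\tau)^Nh_2(\tau)$. The integer polynomials $h_1,h_2$ have no common root. Their degrees are at most $p^C$, and their coefficients are at most $2^{p^C}$.

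Cramer's rule for the Sylvester matrix gives $g_1h_1+g_2h_2=1$, where $g_1,g_2$ obey bounds of the same kind. Therefore, in each coordinate direction,
$$(1-\tau)^N\tilde\Phi\lessapprox1\qquad\text{on }Y_{0.05}.$$

Take a lattice cube contained in $Y_{0.05}$, and sum this estimate $N$ times in each direction. This shows that on the cube, $\tilde\Phi$ differs by $\lessapprox1$ from its polynomial interpolant on the $N^3$ points at a corner. By (I1), the interpolants of two cubes differ by $\lessapprox1$ if the cubes share a subcube with $N$ points per side.

A bounded number of such cubes, connected through such overlaps, cover $Y_{0.01}$. Hence there is one polynomial $S(y,z)$, of degree less than $N$ in each $y_i$ and homogeneous of degree $p$ in $z$, with
$$\tilde\Phi_y-S(y,\cdot)\lessapprox1\qquad\text{for }y\in Y_{0.01}.\tag{8}$$

**Step 2: the polynomial part contributes little.** For real $y\neq0$, let $\Phi^0_y$ be obtained by centering the form $v\mapsto|y|^{-2p}S(y,v\times y)$.

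For real $U$ of rank two, put $y_t=u+(q+t)u'$. Take the form on $v^\perp$ whose value at $y_t$ is $-S(y_t,u')$ for $t=0,\dots,p$, and center it to obtain $\Psi_U^0$.

Set $\Phi^1=\Phi-\Phi^0$ and $\Psi^1=\Psi-\Psi^0$, and split $F=F^0+F^1$ accordingly. By (8),
$$\|\Phi_y^1\|\lessapprox1\qquad\text{for }y\in Y_{0.01}.\tag{9}$$
An integer matrix $U$ within $p^C$ of $U_*=q^2(e_1,e_2)$ is a central basis, and its points $y_t$ lie in $Y_{0.01}$. For these $U$, (5), (8) and (I2) give $\|\Psi_U^1\|\lessapprox1$.

The function
$$G(U,a)=|y|^{2p}|v|^pF^0(U,a)$$
is a polynomial of degree at most $Cp^2$. Only the means subtracted in centering need a comment. Each is a constant multiple of an expectation over a standard Gaussian in the relevant plane.

- For $\Phi^0$, this expectation is $|y|^{-2p}\,\mathbb E\,S(y,\gamma\times y)$, with $\gamma$ standard Gaussian in $\mathbb R^3$.
- For $\Psi^0$, the uncentered form is a polynomial in $(U,a)$, homogeneous of degree $p$ in $a$. The Gaussian has covariance $(U^\top U)^{-1}$ in the coordinates $a$. Since $\det U^\top U=|v|^2$, the expectation is a polynomial in $U$ divided by $|v|^p$.

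All integer pairs $(U,a)$ within $Cp^2$ of $(U_*,(1,q))$ are flags with $U$ central and $y\in Y_{0.01}$. There we have shown that $F\lessapprox1$ and $F^1\lessapprox1$, so the values of $G$ are $\lessapprox1$. By (I1), so are its coefficients. In particular, $\omega F^0\lessapprox1$ on every flag.

The integral of $\omega F^0$ over real $(U,a)$ is zero. For the $\Psi^0$ term, integrate first in $a$. For the $\Phi^0$ term, fix $a$ and integrate first over $\{U:Ua=y\}$. Both inner integrals vanish as in the proof of (4). Proposition 2 in the variables $(U/q^2,a/q)$ now gives
$$\sum\omega F^0\lessapprox r^{-r}.\tag{10}$$

**Step 3: the remainder contributes little.** By (5) and Step 2, $\omega F^1\lessapprox1$ on every flag.

For any basis $U$, the lattice $U\mathbb Z^2$ has covering radius $O(q^2)$ in its plane. It therefore contains $p+1$ pairwise nonparallel points of $Y_{0.01}$. At each of them, (9) gives
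$$\psi(U)\Psi_U^1(y)=\frac{\omega F^1}{\chi(y)}-\psi(U)\Phi_y^1(v)\lessapprox1.$$
By (I2), $\psi(U)\|\Psi^1_U\|\lessapprox1$ for every basis.

For any point $y$, (3) provides $p+1$ flags with central bases and pairwise nonparallel normals $v$. At each of them,
$$\chi(y)\Phi_y^1(v)=\frac{\omega F^1}{\psi(U)}-\chi(y)\Psi_U^1(y)\lessapprox1.$$
So $\chi(y)\|\Phi_y^1\|\lessapprox1$ for every point.

The forms $\Phi^1_y$ and $\Psi^1_U$ are centered. Summing (4) over points and bases thus yields $\sum\omega F^1\lessapprox r^{-r}$. Together with (10),
$$1=\sum\omega F\le C^r\,r^{3p^C}\,r^{-r}.$$
This is false for $r=p^{C_0}$ with $C_0$ large. The second alternative is excluded, which proves Proposition 1 and Theorem 3.1. ∎

## B Proof of Theorem 3.2

The theorem follows from the next two propositions. Both test against the square of a polynomial, a classical device for bounding the size of quadrature rules and designs (Delsarte et al., 1977).

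**Proposition 3.** *If a vertex of an $\ell$-equivariant graph has fewer than $\lfloor\ell/2\rfloor^2$ neighbors, then the edges of some fixed length form a $p$-balanced graph with $p>\ell/2$.*

*Proof.* Let $x_0$ be that vertex and put $s=\lfloor\ell/2\rfloor-1$. By counting dimensions, some nonzero $f\in\Pi_s$ vanishes at all neighbors of $x_0$. For each rotation $g$ about $x_0$, property 1 of Appendix A gives $\nu_{x_0}((f\circ g)^2)=0$. The weights are nonnegative, so $f$ vanishes on every circle about $x_0$ that contains a neighbor.

Choose a great circle through $x_0$ on which $f$ is not identically zero. It carries at most $2s$ zeros of $f$. Hence the inner products of $x_0$ with its neighbors other than $-x_0$ take values $z_1,\dots,z_h\in(-1,1)$, with $1\le h\le s$.

Apply property 2 to $(1-z^2)\prod_i(z-z_i)^2$, whose degree is at most $\ell$. The sum vanishes at $x_0$, and therefore at every vertex. Thus every edge of the graph has inner product in $\{-1,z_1,\dots,z_h\}$.

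Finally, let $Q(z)=(1+z)\prod_{i\ge2}(z-z_i)$. At any vertex $x$, with $\zeta$ as in Appendix A, property 1 gives
$$\sum_yw_{xy}\,Q(x\cdot y)\,\zeta(y)^m=0\qquad\text{for }1\le m\le\ell-s.$$
Only the edges with inner product $z_1$ contribute. They therefore satisfy (1) with $p=\ell-s$. ∎

**Proposition 4.** *For $p\ge2$, a $p$-balanced graph has at least $cp^4/\log^2p$ vertices.*

*Proof.* We may assume that $p$ is large and that no vertex is isolated.

*Reduction to $p^{-2}\le\rho\le\pi/2$.* If $\rho>\pi/2$, replace each edge $\{x,y\}$ by $\{x,-y\}$ and $\{-x,y\}$, adding the weights of coinciding edges. This preserves (1) and at most doubles $n$. So we may assume $\rho\le\pi/2$.

The trigonometric polynomial $(\cos\phi-\frac12)(1+\cos\phi)^2$ has positive mean. By (1), every vertex $x$ thus has an edge within an angle less than $\pi/3$ of any given direction. If a point of the sphere is at distance $D\ge\rho$ from $x$, the corresponding neighbor is strictly closer to it. This follows from the spherical law of cosines and
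$$\cos D\cos\rho+\tfrac12\sin D\sin\rho>\cos D.$$
The caps of radius $\rho$ about the vertices therefore cover the sphere, and $n\ge4/\rho^2$. This settles the case $\rho<p^{-2}$.

*Two identities.* Normalize $\sum_xd_x=1$, and put $e_\rho=(\sin\rho,0,\cos\rho)$. For an ordered edge $(x,y)$, let $g_{xy}$ be the rotation taking $(e_3,e_\rho)$ to $(x,y)$. On the complexification of $\mathcal H_j$, define
$$W_j=\sum_{(x,y)}w_{xy}R(g_{xy}).$$
This operator has norm at most $1$. Let $Y_m$, $|m|\le j$, be the usual orthonormal basis of harmonics about $e_3$. Let $\mu$ be the spherical midpoint of $e_3$ and $e_\rho$, and let $\kappa$ be the half turn about $\mu$.

Balance gives the first identity below. The second follows from $w_{xy}=w_{yx}$ and $g_{yx}=g_{xy}\kappa$:
$$W_jY_m=0\quad(1\le|m|\le p),\qquad W_jR(\kappa)=W_j.\tag{11}$$

*A test harmonic.* For a unit vector $\eta\perp\mu$, let $\xi(x)=((\mu+i\eta)\cdot x)^j$ and $f=\operatorname{Im}\xi$. Since $R(\kappa)\xi=\bar\xi$, we have $R(\kappa)f=-f$, and so $W_jf=0$. Write $f_m,\xi_m$ for the coefficients in the basis $Y_m$. Then (11) yields
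$$|f_0|\,\|W_jY_0\|\le\sum_{p<|m|\le j}|f_m|.\tag{12}$$

We choose $\eta$ so that $f_0$ is not small. The argument $\beta$ of
$$(\mu+i\eta)\cdot e_3=\cos(\rho/2)+i\,\eta\cdot e_3$$
can take any value in $[0,\rho/2]$. The coefficient of $Y_0$ is proportional to the value at $e_3$, so $|f_0|=|\xi_0||\sin j\beta|$.

If $j\rho\le\pi$, take $\beta=\rho/2$. Otherwise take the largest $\beta\le\rho/2$ with $|\sin j\beta|=1$. For $j\ge1$, both choices satisfy
$$|f_0|\ge\frac{|\xi_0|}{\pi p^2},\qquad0\le\frac\rho2-\beta\le\frac\pi j.$$

Next we bound the other coefficients. The harmonic $\xi$ is a highest-weight vector about the axis $\mu\times\eta$. Put $\epsilon=(\mu\times\eta)\cdot e_3$. The standard formula for the extreme column of a Wigner matrix reads
$$\frac{|\xi_m|^2}{|\xi_0|^2}=\frac{\binom{2j}{j+m}}{\binom{2j}{j}}\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{m}.$$
The ratio of binomial coefficients is at most $e^{-m^2/(2j)}$. Since $\mu,\eta,\mu\times\eta$ are orthonormal,
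$$\epsilon^2=1-\frac{\cos^2(\rho/2)}{\cos^2\beta}\le\min\Big(\frac12,\frac{2\pi}j\Big).$$
It follows that
$$|\xi_m|\le|\xi_0|\,e^{-m^2/(4j)+6|m|/\sqrt j}\le C|\xi_0|\,e^{-m^2/(8j)}.$$
The same bound holds for the coefficients of $\bar\xi$, and hence for $f_m$.

Put $J=\lfloor p^2/(80\log p)\rfloor$. For $1\le j\le J$, inequality (12) now gives $\|W_jY_0\|\le Cp^4e^{-p^2/(8J)}\le Cp^{-6}$. By the addition theorem,
$$\sum_{x,x'}d_xd_{x'}P_j(x\cdot x')=\|W_jY_0\|^2\le Cp^{-12}.\tag{13}$$

*Counting vertices.* Let $N=(\lfloor J/2\rfloor+1)^2$ and
$$K=\Big(\sum_{j\le J/2}(2j+1)P_j\Big)^2=\sum_{j\le J}a_jP_j.$$
Then $K\ge0$, $K(1)=N^2$, $a_0=N$ and $|a_j|\le(2j+1)N$. Using $\sum_xd_x^2\ge1/n$ and (13), we obtain
$$\frac{N^2}n\le\sum_{x,x'}d_xd_{x'}K(x\cdot x')\le N\big(1+C(J+1)^2p^{-12}\big)\le2N.$$
Hence $n\ge N/2\ge cp^4/\log^2p$. ∎

## C Proof of Theorem 3.3

If every vertex has at least $\lfloor\ell/2\rfloor^2$ neighbors, then $n\ge(\ell+1)^2$ gives at least $c\ell^4$ edges. Otherwise Theorems 3.1 and 3.2 give at least $c\ell^5/\log^2\ell$ edges, which is again at least a constant times $\ell^4$.

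For the upper bound, Bondarenko et al. (2015) provide a set $\mathcal V$ of $n\le C\ell^2$ distinct points such that the average over $\mathcal V$ of each function in $\Pi_{2\ell}$ equals its average over the sphere. Applying this to squares shows that $T_{\mathcal V}$ is injective on $\Pi_\ell$.

Take $\mathbf M=\mathbf I$ and $w_{xy}=(1+x\cdot y)^\ell$ for $x\ne y$. All non-antipodal pairs are joined, so the graph is connected. For $f\in\Pi_\ell$,
$$(\mathbf LT_{\mathcal V}f)(x)=n\int_{\mathbb S^2}(1+x\cdot y)^\ell\big(f(x)-f(y)\big)\,d\sigma(y),$$
where $\sigma$ is the uniform probability measure. By the Funk–Hecke formula, the right side acts as a scalar on each $\mathcal H_j$. This is (2). ∎
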